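# A short proof of quantum advantage in reinforcement learning

Claude

*Autonomous unpublished manuscript*

Jerbi *et al.* showed that, if discrete logarithms are classically hard, quantum agents outperform all efficient classical agents in certain fully random, partially random and fully deterministic environments. Their proof rests on a supervised-learning separation, and through it on the Blum–Micali theorem and on an analysis of noisy quantum kernel methods. In this work, we give a short proof whose only external ingredients are Shor's algorithm and the inequalities of Markov and Hoeffding. We keep the same labeling functions, actions and rewards, but order the states of the partially random environment so that its trajectories can be sampled backwards. One exact identity then replaces the numerical analysis of that environment. The theorem also becomes stronger: it holds for every slipping probability, for every inverse-polynomial classical advantage, and for policies with memory.

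## I. INTRODUCTION

Rigorous separations between quantum and classical learners often hide an easy task behind the discrete logarithm problem (DLP). For reinforcement learning (RL), such a separation is Theorem 2 of Jerbi *et al.* [1]. It asserts the existence of three families of environments: fully random ones, partially random ones in which the agent slips to a uniform state with probability $\delta\ge0.86$, and fully deterministic ones. In each family, a quantum agent is nearly optimal with probability above $2/3$. By contrast, a classical agent that beats random play by a chosen margin, with probability above $0.845$, yields an efficient algorithm for DLP.

The proof in Ref. [1] has three layers. The first is the theorem of Blum and Micali [3] that the most significant bit of a discrete logarithm is hard to predict. The second is the work of Liu *et al.* [2], which turns this into hardness of learning and proves margin, generalization and noise bounds for a quantum support vector machine. The third transfers these results to RL. For the partially random family, it uses Bellman inequalities, three monotonicity computations and a numerical evaluation.

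In this work, we replace all three layers by three short arguments.

1. A predictor of the labels halves the error in a guessed logarithm at each pass of a single loop.
2. A quantum agent that places its threshold at its extreme example errs only when a new point is more extreme still.
3. If the state following $x$ is $\log x$, then the past of an episode can be sampled from its present. Stopping a policy at a random time gives a predictor whose advantage is exactly proportional to that of the policy.

The third argument needs no condition on $\delta$, which confirms an expectation expressed in Ref. [1].

Sec. II credits the ideas we use. Sec. III introduces the labeling functions and two lemmas about them. Sec. IV defines the environments and states the theorem. Appendices A to D contain the complete proof.

## II. RELATED WORK

The labeling functions come from Ref. [2]. The environments come from Ref. [1], which builds on Ref. [5], and our only change to them is the order of the states on the cliff. The separation was later extended to Q-learning [6]. Recent work on these labeling functions [7] still obtains classical hardness from Refs. [2, 3].

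Lemma 1 is the Blum–Micali theorem, and we claim no novelty for it or for its ingredients. Averaging a predictor over random shifts is due to Ref. [3], whose reduction extracts modular square roots. Reductions for general cyclic groups were given by Kaliski [8] and by Håstad and Näslund [9], and Algorithm 1 should be seen as a compact version of these. Repeatedly halving the error of an approximation also appears in the work of Fischlin and Schnorr [10] and in Kitaev's phase estimation [11].

Decrypting with Shor's algorithm before learning is an idea of Servedio and Gortler [12]. Ref. [2] sketches such a learner for the present task. We analyze ours by the standard leave-one-out argument [13], and sharper error bounds are in Ref. [7].

Our cliff is the state sequence of the Blum–Micali generator read backwards. Sequences that are easy to follow in only one direction were used for learning lower bounds by A. Blum [14], and viewing a discount factor as a random stopping time is standard in RL. Our contribution is to combine these two devices in Lemma 3 and to assemble a direct proof of the whole theorem.

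## III. PREDICTING AND LEARNING THE LABELS

### A. Definitions

Let $p$ be an odd prime, $g$ a generator of $\mathbb Z_p^*$, $N=p-1$ and $n=\lceil\log_2p\rceil$. We identify $\mathbb Z_p^*$ with $\{1,\dots,N\}$ and take the base-$g$ logarithm $\log x$ in that same set. Thus $\log$ is a permutation of $\mathbb Z_p^*$.

Let $h$ be the $N$-periodic function on the integers that equals $+1$ on $\{0,\dots,N/2-1\}$ and satisfies $h(t+N/2)=-h(t)$. A secret $s\in\mathbb Z_N$ defines the labels

$$f_s(x)=h(\log x-s).$$

Given $s$, a uniform labeled example can be produced classically as $(g^r,h(r-s))$, for uniform $r\in\mathbb Z_N$.

A *predictor* is a randomized procedure $P$ from $\mathbb Z_p^*$ to $[-1,1]$, with fresh randomness at each call. Its correlation with the labels is

$$\mathrm{Corr}(P)=\mathbb E[P(x)f_s(x)],\qquad x\text{ uniform}.$$

Besides Markov's inequality, we use two published results.

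- **Shor's algorithm [4].** A quantum computer finds $\log x$ from $(p,g,x)$ with failure probability at most $\zeta$, in time $\mathrm{poly}(n,\ln(1/\zeta))$.
- **Hoeffding's inequality [15].** The average of $M$ i.i.d. variables in $[-1,1]$ deviates from its mean by $a$ or more with probability at most $2e^{-Ma^2/2}$.

### B. From a predictor to logarithms

To find $\log y$, we guess the logarithm of $y^{2^n}$ roughly and descend through $y^{2^{n-1}},\dots,y^2,y$. Each division by two halves the error but leaves an ambiguity of $N/2$, which the predictor resolves.

> **Algorithm 1: Logarithms by halving**
>
> **Input:** $p,g,s$, a predictor $P$, a bound $\eta>0$, and $y\in\mathbb Z_p^*$.
>
> 1. Draw $\ell$ uniformly from $\{0,\dots,N-1\}$.
> 2. **For** $i=n-1,\dots,0$:
>    - Set $\ell\leftarrow\lfloor\ell/2\rfloor$, and then $z\leftarrow g^\ell y^{-2^i}$.
>    - Average $P(zg^r)\,h(r-s)$ over $M=\lceil8\eta^{-2}\ln(4n)\rceil$ independent uniform $r\in\mathbb Z_N$.
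>    - If the average is negative, set $\ell\leftarrow\ell+N/2$.
> 3. **Return** $\ell$.

**Lemma 1.** *If $\mathrm{Corr}(P)\ge\eta$, then for every $y$, Algorithm 1 returns an $\ell$ with $g^\ell=y$ with probability at least $\eta/16$.*

We prove this in Appendix A.

### C. From examples to a quantum policy

For a procedure $\pi$ from $\mathbb Z_p^*$ to $\{\pm1\}$, write $\mathrm{err}(\pi)=\Pr[\pi(x)\ne f_s(x)]$, with $x$ uniform.

**Lemma 2.** *From $k$ independent uniform examples labeled by an unknown $f_s$, a quantum algorithm produces a quantum procedure $\pi$ with $\mathbb E[\mathrm{err}(\pi)]\le2/(k+1)$. Both run in time $\mathrm{poly}(n,k)$.*

We prove this in Appendix B.

## IV. QUANTUM ADVANTAGE IN RL ENVIRONMENTS

### A. The three families

All environments have the two actions $\pm1$, and the correct action at a point $x$ is $f_s(x)$. An agent knows $p$, $g$ and the parameters of the family, but not $s$. It trains for polynomial time and ends with an efficiently executable policy, which may use the history of the current episode.

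We write $V$ for the expected return of this policy from the start of an episode, denoted $V(s_0)$ in Ref. [1]. It is a random variable that depends on the environment instance and on the training. The values of uniformly random play and of optimal play are $V_{\rm rand}$ and $V_{\rm opt}$.

*a. Fully random (SL-DLP).* Each episode consists of one fresh uniform state. The reward is $+1$ for the correct action and $-1$ otherwise. Hence $V_{\rm rand}=0$ and $V_{\rm opt}=1$.

*b. Partially random (Cliffwalk-DLP).* An episode starts at a uniform state. A wrong action gives reward $-1$ and ends the episode. A correct action at $x$ gives reward $0$ and leads to $\log x$, except with probability $\delta$, when it leads to a uniform state. Rewards are discounted by $\gamma<1$. If $\tau\in\{0,1,\dots,\infty\}$ is the time of the first mistake, then

$$V=-\mathbb E[\gamma^\tau],\qquad V_{\rm rand}=-\sum_{t\ge0}\frac{\gamma^t}{2^{t+1}}=-\frac1{2-\gamma},\qquad V_{\rm opt}=0,\tag{1}$$

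with $\gamma^0=1$ and $\gamma^\infty=0$. The construction in Ref. [1] uses the successor $x+1$, but its theorem leaves this choice free. Appendix E compares the two.

*c. Fully deterministic (Deterministic-DLP).* An instance is specified by $s$ and by $k+1$ points, drawn independently and uniformly once and for all. The agent first walks through $k$ of the points, each displayed with its label, regardless of its actions and without reward. It then meets the last point, the test point, without its label. There, a correct action gives reward $1$ and restarts the chain. A wrong action leads to an absorbing state with no rewards.

The policy is the agent as it stands after the $k$ labeled states, and $V$ is its probability of acting correctly at the test point. Hence $V_{\rm rand}=1/2$ and $V_{\rm opt}=1$. Later episodes need no separate treatment. Since failure is permanent, their expected reward is at most $V$, with equality for an agent that repeats its first answer.

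### B. The separation

**Theorem 1.** *Fix rational numbers $\varepsilon,\varepsilon'\in(0,1)$, $\delta\in[0,1]$ and $\gamma\in[0,1)$, and a polynomially bounded integer $k\ge300/((1-\gamma)\varepsilon)$. In each of the three families, the following hold.*

1. *(Quantum learnability.) There is a polynomial-time quantum agent that, for every $s$, has $V_q\ge V_{\rm opt}-\varepsilon$ with probability at least $0.98$.*
2. *(Classical hardness.) Every polynomial-time classical agent yields a classical algorithm that solves DLP in expected polynomial time for each $(p,g)$ at which the agent has $V_c\ge V_{\rm rand}+\varepsilon'$ with probability at least $2/3$. Here $s$ may follow any efficiently samplable distribution; for example, it may be uniform or equal to $0$.*
3. *(Constant gap.) Say that an agent attains $v$ if $V\ge v$ with probability at least $2/3$ for all $(p,g)$. Unless DLP has an efficient classical algorithm, the quantum agent attains a value that exceeds every value attained by an efficient classical agent by at least $1/2-\varepsilon-\varepsilon'$.*

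The proof is in Appendix C. Theorem 2 of Ref. [1] follows by restricting to $\delta\ge0.86$, since $0.98>2/3$ and $0.845>2/3$. All our overheads are polynomial in $n$, $k$, $1/\varepsilon'$ and $1/(1-\gamma)$, so $\varepsilon$, $\varepsilon'$ and $1-\gamma$ may also be inverse-polynomial in $n$.

## V. CONCLUSION AND OUTLOOK

We have derived the separation of Jerbi *et al.* from Shor's algorithm and elementary probability. In all three families, a good classical agent is turned into a predictor and passed to the same loop, and the quantum agent uses the same threshold rule.

Our quantum agent runs in polynomial time, as the theorem requires, but it is not a kernel method. We do not address the separate result of Ref. [1] on training a particular variational classifier (Theorem 3 there). It would be interesting to know whether Theorem 1 also holds for the successor $x+1$.

---

[1] S. Jerbi, C. Gyurik, S. Marshall, H. J. Briegel, and V. Dunjko, Variational quantum policies for reinforcement learning, arXiv:2103.05577 (March 2021). In the later version, *Parametrized quantum policies for reinforcement learning*, the result is Theorem 1.

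[2] Y. Liu, S. Arunachalam, and K. Temme, A rigorous and robust quantum speed-up in supervised machine learning, arXiv:2010.02174 (2020).

[3] M. Blum and S. Micali, How to generate cryptographically strong sequences of pseudo-random bits, *SIAM J. Comput.* **13**, 850 (1984).

[4] P. W. Shor, Polynomial-time algorithms for prime factorization and discrete logarithms on a quantum computer, *SIAM J. Comput.* **26**, 1484 (1997).

[5] V. Dunjko, Y.-K. Liu, X. Wu, and J. M. Taylor, Exponential improvements for quantum-accessible reinforcement learning, arXiv:1710.11160 (2017).

[6] A. Skolik, S. Jerbi, and V. Dunjko, Quantum agents in the Gym: a variational quantum algorithm for deep Q-learning, arXiv:2103.15084 (2021).

[7] B. Khanal and P. Rivas, The information cost of generalization in quantum learning of cyclic thresholds, arXiv:2612.06689 (2026).

[8] B. S. Kaliski Jr., A pseudo-random bit generator based on elliptic logarithms, in *Advances in Cryptology, CRYPTO '86* (Springer, 1987) pp. 84–103.

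[9] J. Håstad and M. Näslund, The security of all RSA and discrete log bits, *J. ACM* **51**, 187 (2004).

[10] R. Fischlin and C. P. Schnorr, Stronger security proofs for RSA and Rabin bits, *J. Cryptology* **13**, 221 (2000).

[11] A. Yu. Kitaev, Quantum measurements and the Abelian stabilizer problem, arXiv:quant-ph/9511026 (1995).

[12] R. A. Servedio and S. J. Gortler, Equivalences and separations between quantum and classical learnability, *SIAM J. Comput.* **33**, 1067 (2004).

[13] D. Haussler, N. Littlestone, and M. K. Warmuth, Predicting {0,1}-functions on randomly drawn points, *Inf. Comput.* **115**, 248 (1994).

[14] A. Blum, Separating distribution-free and mistake-bound learning models over the Boolean domain, *SIAM J. Comput.* **23**, 990 (1994).

[15] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Am. Stat. Assoc.* **58**, 13 (1963).

## Appendix A: Proof of Lemma 1

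When $z=g^t$, the quantity averaged by Algorithm 1 has mean

$$C(t)=\mathbb E[P(g^{t+r})h(r-s)]=\mathbb E[P(g^r)h(r-s-t)].$$

We have $C(0)\ge\eta$ and $C(t+N/2)=-C(t)$. Shifting $h$ by one changes it at only two residues, so $|C(t+1)-C(t)|\le4/N$. Therefore

$$C(d)\ge\eta/2\quad\text{and}\quad C(d+N/2)\le-\eta/2\qquad\text{for integers }0\le d\le\eta N/8.\tag{A1}$$

Let $u=\log y$. With probability at least $\eta/8$, the initial guess satisfies $\ell\equiv2^nu+d\pmod N$ for some $d$ in this range. Conditioned on everything before it, each average misses its mean by $\eta/2$ or more with probability at most $2e^{-M\eta^2/8}\le1/(2n)$. So, with probability at least $\eta/16$, the guess is good and none of the $n$ averages misses. Assume this event.

Suppose round $i$ starts with $\ell=2^{i+1}u+d+cN$, for integers $c$ and $0\le d\le\eta N/8$. Since $N$ is even,

$$\lfloor\ell/2\rfloor=2^iu+\lfloor d/2\rfloor+cN/2,\qquad z=g^{\lfloor d/2\rfloor+cN/2}.$$

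By Eq. (A1), the average is negative exactly when $c$ is odd. The round thus ends with $\ell\equiv2^iu+\lfloor d/2\rfloor\pmod N$. The initial error is less than $2^n$, so after $n$ rounds $\ell\equiv u\pmod N$. $\square$

## Appendix B: Proof of Lemma 2

Suppose first that logarithms are computed without error. Define the offset of $x$ as $o(x)=(\log x-s)\bmod(N/2)$. Any two offsets $o,o'\in\{0,\dots,N/2-1\}$ satisfy

$$h(o-o')=+1\iff o\ge o'.\tag{B1}$$

For each example $x_j$, the learner computes $v_j=\log x_j$ if the label is $+1$, and $v_j=\log x_j-N/2$ otherwise. In both cases $v_j\equiv s+o(x_j)\pmod N$. By Eq. (B1), it can compare offsets by evaluating $h(v_j-v_{j'})$. It lets $\hat s$ be a $v_j$ with the least offset $o_{\min}$, and returns $\pi=f_{\hat s}$.

For every $x$, we have $f_{\hat s}(x)=f_s(x)\,h(o(x)-o_{\min})$. A fresh uniform point is hence mislabeled only if its offset is the strict minimum of $k+1$ i.i.d. offsets. By symmetry, this has probability at most $1/(k+1)$.

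Training and one evaluation of $\pi$ use $k+1$ logarithms. Computing each by Shor's algorithm with $\zeta=(k+1)^{-2}$ adds at most $1/(k+1)$ to the expected error. $\square$

## Appendix C: Proof of Theorem 1

The following lemma, proven in Appendix D, collects what we need about the cliff. The *track* of an episode is the sequence $x_0,x_1,\dots$ of states that would be visited if no mistake were made. It can be drawn in advance, independently of the agent.

**Lemma 3.** *In Cliffwalk-DLP, each state $x_t$ of the track is uniform. Moreover, given $s$, one can do the following classically in expected polynomial time:*

*(i) simulate polynomially many steps of interaction exactly;*

*(ii) given an efficient classical policy of value $V$, evaluate a predictor with $\mathrm{Corr}(P)=(2-\gamma)(V-V_{\rm rand})$.*

### 1. Proof of quantum learnability

The agent collects $k$ independent uniform labeled examples and then plays the memoryless policy $\pi$ of Lemma 2. In Deterministic-DLP, the examples are displayed. In the other two families, it plays $k$ episodes at random and keeps the first state of each, whose label is revealed by the first reward. This takes at most $2k$ steps on average. Giving up after $2k(k+1)$ steps therefore adds at most $1/(k+1)$ to the expected error, by Markov's inequality. In all cases, $\mathbb E[\mathrm{err}(\pi)]\le3/(k+1)$.

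We now bound the loss $V_{\rm opt}-V_q\ge0$.

- In SL-DLP, it equals $2\,\mathrm{err}(\pi)$.
- In Cliffwalk-DLP, each $x_t$ is uniform, so $\Pr[\tau=t]\le\mathrm{err}(\pi)$. By Eq. (1), the loss is at most $\mathrm{err}(\pi)/(1-\gamma)$.
- In Deterministic-DLP, its average over the test point is $\mathrm{err}(\pi)$.

The expected loss is thus at most $6/((1-\gamma)(k+1))\le0.02\,\varepsilon$. Markov's inequality gives claim 1.

### 2. Proof of classical hardness

We draw $s$ ourselves and simulate the training of the classical agent. For the cliff we use Lemma 3(i), and for the other families we use examples $(g^r,h(r-s))$. We store the trained policy and build a predictor $P$ from it, restarting the policy from its stored state at each use.

*a. Fully random.* Let $P$ be the policy itself. Then $\mathrm{Corr}(P)=V_c\ge\varepsilon'$ with probability at least $2/3$.

*b. Partially random.* Take $P$ from Lemma 3(ii). Again $\mathrm{Corr}(P)\ge\varepsilon'$ with probability at least $2/3$.

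*c. Fully deterministic.* Let $P(x)$ be the majority of $\lceil2/\varepsilon'^2\rceil$ runs of the policy with test point $x$, breaking ties arbitrarily. With probability at least $2/3$ over $s$, the training and a uniform $x$, each run is correct with probability at least $1/2+\varepsilon'$. In that event, Hoeffding's inequality shows that the majority is correct with probability at least $1-2e^{-4}>0.9$. Overall, $P$ is correct with probability at least $0.6$, so $\mathbb E[\mathrm{Corr}(P)]\ge0.2$. Since $\mathrm{Corr}(P)\le1$, we get $\mathrm{Corr}(P)\ge0.1$ with probability at least $0.1$.

In each family we thus obtain, with probability at least $0.1$, a pair $(s,P)$ with correlation at least $\eta=\min(\varepsilon',0.1)$. Given $y$, we run Algorithm 1 and check whether $g^\ell=y$. If not, we start again with a fresh pair. By Lemma 1, the expected number of trials is at most $160/\eta$. The trials are i.i.d. and each takes expected polynomial time, which proves claim 2.

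### 3. Proof of the gap

The quantum agent attains $V_{\rm opt}-\varepsilon$. By claim 2, no efficient classical agent attains $V_{\rm rand}+\varepsilon'$ unless DLP is classically easy. In all three families $V_{\rm opt}-V_{\rm rand}\ge1/2$, which proves claim 3. $\square$

## Appendix D: Proof of Lemma 3

Since $x_i=\log x_{i-1}$ is equivalent to $x_{i-1}=g^{x_i}$, the track begins with $(x_0,\dots,x_t)$ with probability

$$\frac1N\prod_{i=1}^t\Big((1-\delta)\,\mathbb 1[x_{i-1}=g^{x_i}]+\frac\delta N\Big).$$

For fixed $x_i$, the $i$-th factor is a probability distribution in $x_{i-1}$. So $x_t$ is uniform, and its past can be sampled backwards. For $i=t,\dots,1$, let $r_i=x_i$ with probability $1-\delta$, let $r_i$ be uniform otherwise, and set $x_{i-1}=g^{r_i}$. This also gives the label $h(r_i-s)$ of every state before $x_t$, without computing any logarithm.

(i) Suppose the agent takes at most $T$ steps. For each episode, draw $x_{T+1}$ uniformly and sample its past. All states that the agent can reach, and their labels, are then known.

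(ii) On input $x$, the predictor draws $t\ge0$ with probability $(1-\gamma)\gamma^t$, sets $x_t=x$, and samples the past. It runs the policy along $x_0,\dots,x_t$. If the policy makes a mistake before time $t$, the predictor outputs $0$. Otherwise it outputs the action taken at $x_t$. As $t$ is geometric, the expected running time is polynomial.

For uniform $x$, this is a true episode observed up to an independent time $t$. The product $P(x)f_s(x)$ equals $+1$ if $t<\tau$, $-1$ if $t=\tau$, and $0$ if $t>\tau$. Averaging over $t$ and using Eq. (1),

$$\mathrm{Corr}(P)=\mathbb E\big[(1-\gamma^\tau)-(1-\gamma)\gamma^\tau\big]=1+(2-\gamma)V=(2-\gamma)(V-V_{\rm rand}).\qquad\square$$

## Appendix E: Remark on the order of the cliff

This remark is not needed for Theorem 1. For the cyclic successor $x+1$, Ref. [1] bounds the value of memoryless policies when $\delta\ge0.86$ and $\gamma\le0.9$. That bound can be recovered directly.

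Let $a=1-\mathrm{err}(\pi)$. All state values lie in $[-1,0]$, so discarding the return after a step without a slip gives $V\le-1+a(1+\gamma\delta V)$. If $a\le0.51$, then $V\le-0.49+0.4386\,\gamma V$, and hence

$$V-V_{\rm rand}\le\frac{0.02+0.0514\,\gamma}{(2-\gamma)(1-0.4386\,\gamma)}<0.1.$$

The last step holds at $\gamma=0.9$, where the numerator is largest and the denominator smallest. A memoryless policy that beats random play by $0.1$ therefore has correlation above $0.02$, and Lemma 1 turns it into a DLP solver.

To start from a learning *agent* instead of a given policy, a reduction must also simulate the training. With the successor $x+1$, this calls for the labels of $x$ and $x+1$ together. We do not know how to generate these classically, and we did not find this step in Ref. [1]. With the successor $\log x$, it is Lemma 3(i).
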